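# The Price of Width in Structured Matrix Factorization: Sharp Bounds, Pruning, and Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factorization with norm penalties on the columns of the factors becomes equivalent to a convex problem once the factors have enough columns. For $D\times N$ matrices, Haeffele and Vidal showed that $DN$ columns attain the convex optimum and that $DN+1$ columns remove every barrier to local descent. Such factors are much larger than the matrix itself, so the appeal of the method rests on far fewer columns doing nearly as well. We determine how much can be lost with $r$ columns. For $D\le N$ and a solution of rank $k$, the worst-case ratio to the convex optimum is, up to logarithmic factors, $k$ when $r\le(1-\epsilon)D$, and $\min\{\sqrt k,\sqrt{DN/r}\}$ when $(1+\epsilon)D\le r\le DN$. In particular, a solution of logarithmic rank can require almost $DN$ columns to be approached within a factor of two. The threshold $DN+1$ for local descent is exact, even for the squared loss and a global minimizer with one column. For the $\ell_2+\ell_1$ penalties used in applications, both thresholds are tight up to a factor of $2+o(1)$. On the positive side, if one of the two norms is Euclidean, a linear number of columns gives a nearly optimal value and a landscape with only small barriers.

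## 1 Introduction

A data matrix is often best described by two factors whose columns have a meaning of their own, such as the shape and activity of a neuron, or the spectrum and spatial distribution of a material. Prior knowledge about these columns can be expressed through two norms, $\|\cdot\|_u$ on $\mathbb R^D$ and $\|\cdot\|_v$ on $\mathbb R^N$. With $\theta(u,v)=\|u\|_u\|v\|_v$, this leads to the **factorized problem**

$$f_r^*=\min_{U\in\mathbb R^{D\times r},\,V\in\mathbb R^{N\times r}}\Big\{f(U,V)\equiv\ell(Y,UV^T)+\lambda\sum_{i=1}^r\theta(U_i,V_i)\Big\}.\tag{1}$$

We call $r$ the *width* and $\sum_i\theta(U_i,V_i)$ the *cost* of the factorization. If the width is free, (1) reduces to the **convex problem**

$$F^*=\min_X\ \ell(Y,X)+\lambda\,\Omega(X),\tag{2}$$

where $\Omega(X)$ is the least cost of a factorization of $X$.

Haeffele and Vidal [1] built a theory of global optimality on this link. They proved that $f_r^*=F^*$ for $r\ge DN$. They also proved that for $r>DN$ a non-increasing path leads from any point to a global minimizer. The motivation for (1), however, is to work with fewer variables than (2), and this requires $r<\min\{D,N\}$. Their hyperspectral experiment uses $r=15$, while $DN$ exceeds $10^7$. Three questions arise.

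- **Value.** How far can $f_r^*$ be from $F^*$ when $r\ll DN$?
- **Rank.** Does a low-rank solution allow a small width, as it does for the nuclear norm?
- **Descent.** Is $r>DN$ necessary for local descent to succeed?

We answer these questions in the worst case. Table 1 summarizes our main result, Theorem 1.

**Table 1.** Worst-case value of $f_r^*/F^*$ for a solution of rank $k\ge 2$, with $D\le N$. The first three rows hold up to logarithmic factors.

| Width | Ratio |
|---|---|
| $k\le r\le(1-\epsilon)D$ | $k$ |
| $(1+\epsilon)D\le r\le DN/k$ | $\sqrt k$ |
| $\max\{(1+\epsilon)D,\,DN/k\}\le r<DN$ | $\sqrt{DN/r}$, and strictly above $1$ |
| $r\ge DN$ | exactly $1$ |

The ratio $k$ is already achieved with $k$ columns. In the worst case, extra columns therefore bring almost nothing until the width reaches $D$. There the ratio drops to $\sqrt k$, and it stays at that level until the width is about $DN/k$.

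The upper bounds above width $D$ come from a pruning procedure that keeps a few columns of $U$, refits $V$, and reproduces the product exactly. The lower bounds come from a single random example that is hard at all widths. We then show that the descent guarantee of [1] fails at $r=DN$, and that quadratic widths are also needed for the sparse penalties proposed there.

## 2 Mathematical Background & Prior Work

### 2.1 The Width of Optimal Factorizations

The function $\Omega$ is the projective tensor norm. Bach, Mairal and Ponce [2] brought it to dictionary learning. They noted that the width is small when both norms are Euclidean or when one is $\ell_1$, and they raised the question of how large it must be in general. The bound $DN$ in [1] follows from Carathéodory's theorem. Conditional gradient methods [3] give narrow factorizations with a small *additive* error, which depends on the smoothness of the loss and the scale of the data. They do not reproduce a given matrix exactly or bound $f_r^*/F^*$ uniformly in $\lambda$.

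The closest earlier work is by Pełczyński and Tomczak-Jaegermann [4], who showed that the Carathéodory bound on the length of an exactly optimal nuclear representation is attained for suitable spaces. Theorem 4(1) below should be read as a rank-two form of their result. Exact statements of this kind do not say how much is lost with fewer columns. Ivanov, Naszódi and Polyanskii [5] gave obstructions to approximating a sum of non-symmetric rank-one matrices by reweighting a few of its own terms. Our lower bounds allow arbitrary new terms. To our knowledge, the rates in Table 1 are new.

For semidefinite programs, the width needed to exclude spurious minima was found by Boumal, Voroninski and Bandeira [6] and shown to be essentially optimal by Waldspurger and Waters [7]. For the nuclear norm and a well-conditioned loss, McRae and Zhang [8] give sharp landscape guarantees at widths governed by the rank. Theorems 4 and 5 show that such guarantees do not extend to structured penalties.

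### 2.2 Tools

We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_j$ for the $j$th largest singular value. The letters $c,C$ denote positive absolute constants. We use three known facts.

**(T1) Sparsification** (the dual-set lemma of [9], based on [10]). Let $\sum_ix_ix_i^T=I_n$, let $p_i\ge0$, and let $q>n$ be an integer. One can compute in polynomial time numbers $s_i\ge0$, at most $q$ of them nonzero, such that $\sum_is_ix_ix_i^T\succeq(1-\sqrt{n/q})^2I$ and $\sum_is_ip_i\le\sum_ip_i$.

**(T2) Maurey's sampling argument** [11]. If a random matrix has Frobenius norm at most $a$, the average of $s$ independent copies has mean squared distance at most $a^2/s$ from the expectation.

**(T3) Concentration** [12], [13].

- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
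- For $0<x<1$, $\mathbb P(\chi_q^2\le xq)\le(ex)^{q/2}$.
- A function on $SO(n)$ that is 1-Lipschitz in the Frobenius norm deviates from its median by more than $t$ with probability at most $2e^{-cnt^2}$.

## 3 The Width-Constrained Factorization Problem

### 3.1 The Price of Width

Throughout, the loss is finite, non-negative and convex in $X$. The *squared loss* is $\frac12\|Y-X\|_F^2$. Since $\theta(u,v)$ depends only on $E=uv^T$, we also write $\theta(E)$. A rank-one matrix with $\theta(E)=1$ is an *atom*.

**Definition 1.** For $r\ge\operatorname{rank}X$, let $\Omega_r(X)$ be the least cost of a factorization of $X$ with $r$ columns. For $r\ge k$, the **price of width** is

$$\kappa(D,N,k,r)=\sup\frac{\Omega_r(X)}{\Omega(X)},$$

where the supremum is over all pairs of norms and all nonzero $X\in\mathbb R^{D\times N}$ of rank at most $k$.

The minimum defining $\Omega_r$ is attained, because rank-one terms of bounded cost form a compact set. Also $\Omega=\Omega_{DN}$ by [1, Proposition 2].

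**Definition 2.** A point $(U,V)$ is a **trap** if $(U_1V_1^T,\dots,U_rV_r^T)$ is a strict local minimizer of the objective among $r$-tuples of matrices of rank at most one.

A trap is thus a strict local minimum up to the rescaling $(U_i,V_i)\mapsto(tU_i,V_i/t)$. Along a continuous non-increasing path that starts at a trap, no term $U_iV_i^T$ can change.

### 3.2 Basic Properties

The first proposition shows that $\kappa$ is exactly the worst case of $f_r^*/F^*$.

**Proposition 1.** *Let $X\neq0$ and $r\ge\operatorname{rank}X$. If $X$ solves (2), then $f_r^*/F^*\le\Omega_r(X)/\Omega(X)$. There are squared-loss problems with solution $X$ that come arbitrarily close to equality.*

**Proof.** For the inequality, insert the cheapest width-$r$ factorization of $X$ into (1).

For the converse, take $W\in\partial\Omega(X)$ and $Y=X+\lambda W$. Then $X$ solves (2), $F^*=\lambda\Omega(X)+O(\lambda^2)$, and $f_r^*\le\lambda\Omega_r(X)+O(\lambda^2)$. As $\lambda\to0$, the minimizers of (1) have bounded cost and their products tend to $X$. Every limit point of their rank-one terms is a width-$r$ factorization of $X$. Hence $f_r^*/\lambda\to\Omega_r(X)$. ∎

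The second proposition builds on the optimality condition in [1, Proposition 2].

**Proposition 2.** *Let $W\in\mathbb R^{D\times N}$.*

1. *Suppose that $u^TWv\le\theta(u,v)$ for all $(u,v)$. Call an atom $E$ a* contact atom *if $\langle W,E\rangle=1$. If $X$ is a non-negative combination of contact atoms, then every term of every optimal factorization of $X$ is a multiple of a contact atom.*
2. *Let $E_1,\dots,E_r$ be linearly independent atoms with $\langle W,E_i\rangle=1$. Suppose that each is a strict local maximizer of $\langle W,\cdot\rangle$ among atoms. Let $X=\sum_ic_iE_i$ with all $c_i>0$. For the squared loss with $Y=X+W$ and $\lambda=1$, the terms $c_iE_i$ form a trap of value at least $\frac12\|W\|_F^2$.*

**Proof.** Any rank-one terms $E_i'$ with sum $X'$ satisfy

$$\sum_i\theta(E_i')=\langle W,X'\rangle+\sum_i\big[\theta(E_i')-\langle W,E_i'\rangle\big].$$

In part 1 the brackets are non-negative, and they all vanish for one factorization of $X$. They therefore vanish for every optimal one.

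In part 2 the objective equals

$$\tfrac12\|W\|_F^2+\langle W,X\rangle+\tfrac12\|X-X'\|_F^2+\sum_i\big[\theta(E_i')-\langle W,E_i'\rangle\big].$$

Near the given point, the $i$th bracket is positive unless $E_i'$ is a multiple of $E_i$, in which case it is zero. If all brackets vanish and $X'=X$, linear independence gives $E_i'=c_iE_i$. ∎

## 4 Theoretical Analysis

Set $L=1+\log N$. Our main result is the following.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that the following holds for all $1\le k\le D\le N$, with $\kappa=\kappa(D,N,k,r)$.*

1. *If $k\le r\le(1-\epsilon)D$, then $c_\epsilon\,k/L\le\kappa\le k$.*
2. *If $(1+\epsilon)D\le r\le DN$, then*
$$\frac{c_\epsilon}{L^{3/2}}\min\Big\{\sqrt k,\sqrt{\tfrac{DN}{r}}\Big\}\ \le\ \kappa\ \le\ C_\epsilon\min\Big\{\sqrt k,\sqrt{\tfrac{DN}{r}}\Big\}.$$
*The factor $L^{3/2}$ improves to $L^{1/2}$ if $k\le D/L^2$ or $r\ge NL^2$.*
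3. *If $k\ge2$, then $\kappa=1$ if and only if $r\ge DN$.*

The next three subsections supply the ingredients, and §4.4 assembles them.

### 4.1 Conditions under which Few Columns Suffice

Let $d_v$ be the Banach–Mazur distance of $\|\cdot\|_v$ from a Euclidean norm. In suitable coordinates, $\|v\|_v\le\|v\|_2\le d_v\|v\|_v$. John's theorem gives $d_v\le\sqrt N$. The next result does not assume $D\le N$, so it also holds with the two factors exchanged.

**Theorem 2.** *Let $X$ have rank $k$. Let $q>D$ and $m\ge1$ be integers, and put $\beta=(1-\sqrt{D/q})^{-1}$. Then*

$$\Omega_k(X)\le k\,\Omega(X),\qquad \Omega_q(X)\le\beta\sqrt k\,\Omega(X),\qquad \Omega_{q+m}(X)\le\Big(1+\beta d_v\sqrt{\tfrac Dm}\Big)\Omega(X).$$

*The last two bounds hold in a stronger form. Any factorization of $X$ can be reduced to the stated width by keeping a subset of the columns of $U$ and changing $V$, and its cost grows by at most the stated factor.*

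**Proof.** After scaling, write the given factorization as $X=\sum_ip_iu_iv_i^T$, with $\|u_i\|_u=\|v_i\|_v=1$, $p_i>0$ and $\sum_ip_i=1$. Then

$$\|X^Tz\|_v\le\sum_ip_i|u_i^Tz|\quad\text{for all }z.\tag{3}$$

The first bound is classical. Take an Auerbach basis $a_1,\dots,a_k$ of the column space of $X$, and extend its dual functionals to vectors $z_j$ of dual norm one. Then $X=\sum_ja_j(X^Tz_j)^T$, and each term costs at most $1$ by (3).

For the other two bounds, restrict to the span of the $u_i$ and choose coordinates in which $\sum_ip_iu_iu_i^T=I$. Apply (T1) to $x_i=\sqrt{p_i}\,u_i$ and put $w_i=s_ip_i$. At most $q$ of the $w_i$ are nonzero, $\sum_iw_i\le1$, and $S=\sum_iw_iu_iu_i^T\succeq\beta^{-2}I$. Every matrix $\Delta$ with columns in this span has the exact factorization

$$\Delta=\sum_iw_i\,u_i\,(\Delta^TS^{-1}u_i)^T.\tag{4}$$

Suppose that a matrix $T$ satisfies $\|\Delta^Tz\|_v\le\|Tz\|_2$ for all $z$. By the Cauchy–Schwarz inequality, the cost of (4) is at most

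$$\sum_iw_i\|TS^{-1}u_i\|_2\le\big(\operatorname{Tr}\,TS^{-1}T^T\big)^{1/2}\le\beta\|T\|_F.\tag{5}$$

In these coordinates (3) gives $\|X^Tz\|_v\le\|z\|_2$. Let $\Pi$ be the orthogonal projector onto the column space of $X$. Since $X^Tz=X^T\Pi z$, we may take $\Delta=X$ and $T=\Pi$. This proves the second bound.

For the third, use the coordinates in $\mathbb R^N$ that define $d_v$, and let

$$\Lambda=\sum_ip_i\|u_i\|_2\|v_i\|_2\le d_v\sqrt D.$$

Draw $i$ with probability $p_i\|u_i\|_2\|v_i\|_2/\Lambda$ and form $\Lambda u_iv_i^T/(\|u_i\|_2\|v_i\|_2)$. This random matrix has mean $X$, expected cost $1$ and Frobenius norm $\Lambda$.

Let $X'$ be the average of $m$ draws and let $\Delta=X-X'$. By (T2), $\mathbb E\|\Delta\|_F\le\Lambda/\sqrt m$. Add the factorization (4) of $\Delta$ to the $m$ terms of $X'$, and apply (5) with $T=\Delta^T$. The result is a factorization of $X$ with at most $q+m$ terms and expected cost at most $1+\beta\Lambda/\sqrt m$. Terms with the same $u_i$ can be merged without increasing the cost. ∎

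Taking $q=4D$ and $m=r-4D$ gives the convenient form

$$\Omega_r(X)\le\Big(1+3d_v\sqrt{D/r}\Big)\Omega(X)\qquad\text{for }r\ge8D.\tag{6}$$

### 4.2 A Low-Rank Matrix that Is Hard at Every Width

The lower bounds use norms that measure sparsity in an overcomplete dictionary. Their unit balls are random polytopes of the kind introduced by Gluskin [14].

Let $M=(DN)^2$. Take independent standard Gaussian matrices $Z\in\mathbb R^{k\times M}$, $G_u\in\mathbb R^{(D-k)\times M}$ and $G_v\in\mathbb R^{(N-k)\times M}$. Set

$$\Phi=\begin{bmatrix}Z\\G_u\end{bmatrix},\qquad\Psi=\begin{bmatrix}Z\\G_v\end{bmatrix},\qquad X_0=\begin{bmatrix}I_k&0\\0&0\end{bmatrix},$$

$$\|u\|_u=\min\{\|a\|_1:\Phi a=u\},\qquad\|v\|_v=\min\{\|b\|_1:\Psi b=v\}.$$

Each matrix $\Phi_i\Psi_i^T$ has cost at most $1$ and mean $X_0$, but it carries a large error outside the leading block. These errors cancel cheaply only when very many terms are combined.

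**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $D\le N$, $\epsilon\in(0,1)$ and $C_0L\le k\le\epsilon D/16$. With probability at least $1/2$ we have $\Omega(X_0)\le2$ and, for all $r\ge k$ simultaneously,*

$$\Omega_r(X_0)\ge\frac c{\sqrt L}\min\Big\{\sqrt k,\ \frac{\sqrt D}{L},\ \sqrt{\frac{DN}r}\Big\},\tag{7}$$

$$\Omega_r(X_0)\ge c\,\epsilon^2k/L\qquad\text{if }r\le(1-\epsilon)D.\tag{8}$$

The constant $C_0$ is chosen after all other constants. Let $\Delta=\Phi\Psi^T/M-X_0$, and let $\mathcal E$ be the event that, for all $i,j$,

$$\|\Phi_i\|_2^2\le2D,\qquad\|\Psi_i\|_2^2\le2N,\qquad|Z_i^TZ_j-k\delta_{ij}|\le C\sqrt{kL},$$

$$\sigma_{\min}(\Phi),\ \sigma_{\min}(\Psi)\ge\sqrt M/2,\qquad\|\Delta\|_F\le1/4.$$

We have $\mathbb P(\mathcal E)\ge0.9$. The first line follows from Bernstein's inequality and a union bound, since $\log M\le4L$. The second follows from (T3) and from $\mathbb E\|\Delta\|_F^2\le2DN/M$.

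The proof of the theorem rests on two lemmas, proved in Appendices A.1 and A.2.

**Lemma 1.** *On $\mathcal E$, outside an event of probability $0.1$, every $R\in\mathbb R^{M\times M}$ with $G_uRG_v^T=0$ satisfies*

$$\sigma_j(R)\le C\|R\|_1\sqrt{\frac{L}{jD\min\{j,N\}}}\qquad\text{for all }j.$$

**Lemma 2.** *Let $r=\lfloor(1-\epsilon)D\rfloor$ and $k'=\lceil k/2\rceil$. On $\mathcal E$, outside an event of probability $0.1$, the following holds. Let $U\in\mathbb R^{D\times r}$, and let $\Xi\in\mathbb R^{r\times k'}$ satisfy $\sigma_1(\Xi)\le1$. If the columns of $U\Xi$ are orthonormal and lie in $\mathbb R^k\times\{0\}$, then*

$$\sum_j\|U_j\|_u^2\ge c\,\epsilon^2k/L.$$

*The same holds for $V\in\mathbb R^{N\times r}$ and $\|\cdot\|_v$.*

**Proof of Theorem 3.** Assume that $\mathcal E$ and the conclusions of both lemmas hold. We have $X_0=\Phi R_0\Psi^T$ with $R_0=I/M-\Phi^+\Delta(\Psi^+)^T$, where $^+$ denotes the pseudoinverse. Hence

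$$\Omega(X_0)\le\|R_0\|_1\le1+M\,\|\Phi^+\Delta(\Psi^+)^T\|_F\le2.$$

Now let $X_0=UV^T$ have width $r$ and cost $K$. Rescale the columns so that $\|U_j\|_u=\|V_j\|_v$, setting both to zero if one is zero. Write $U=\Phi A$ and $V=\Psi B$, with columns of minimal $\ell_1$ norm.

*Proof of (7).* The matrix $R=AB^T$ has rank at most $r$ and $\|R\|_1\le K$. It satisfies $ZRZ^T=I_k$ and $G_uRG_v^T=0$. Taking the trace of the first identity gives

$$k=\sum_{i,j}R_{ij}Z_i^TZ_j\le k\operatorname{Tr}R+CK\sqrt{kL}.$$

By the second identity, Lemma 1 applies. Summing it over the at most $r$ nonzero singular values gives

$$\operatorname{Tr}R\le\|R\|_*\le CK\sqrt L\Big(\sum_{j\le N}\frac1{j\sqrt D}+\sum_{j\le r}\frac1{\sqrt{jDN}}\Big).$$

Together these show that

$$1\le CK\sqrt L\Big(\frac1{\sqrt k}+\frac L{\sqrt D}+\sqrt{\frac r{DN}}\Big),$$

which is (7).

*Proof of (8).* By adding zero columns we may assume $r=\lfloor(1-\epsilon)D\rfloor$. Write $X_0=J_uJ_v^T$, where $J_u$ and $J_v$ consist of the first $k$ coordinate vectors of $\mathbb R^D$ and $\mathbb R^N$. Put $\Xi_u=U^+J_u$ and $\Xi_v=V^+J_v$. Then $U\Xi_u=J_u$ and $V\Xi_v=J_v$, so $S_u=\Xi_u^T\Xi_u$ and $S_v=\Xi_v^T\Xi_v$ are positive definite.

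The matrix $\Xi_u\Xi_v^T=(U^+U)(V^+V)^T$ is a product of two orthogonal projectors. Hence $\sigma_1(S_u^{1/2}S_v^{1/2})\le1$, that is, $S_u\preceq S_v^{-1}$. It follows that one of $S_u,S_v$ has at least $k'$ eigenvalues that are at most $1$.

Suppose it is $S_u$; the other case is the same. Let $O\in\mathbb R^{k\times k'}$ contain corresponding orthonormal eigenvectors. Lemma 2 with $\Xi=\Xi_uO$ gives $K=\sum_j\|U_j\|_u^2\ge c\epsilon^2k/L$. ∎

For example, take $k$ to be a large constant multiple of $\log N$, and let $D\ge C\log^3N$. Then every factorization of $X_0$ within a factor of two of optimal has at least $cDN/\log N$ columns.

### 4.3 Exact Optimality and Reachability via Local Descent

Neither of the two thresholds in [1] can be lowered by even one column.

**Theorem 4.** *Let $D,N\ge2$.*

1. *There are two norms and a matrix $X$ of rank two with $\Omega_{DN-1}(X)>\Omega(X)$.*
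2. *For every $\mu>1$ there are two norms with the following property. For each $1\le r\le DN$, some squared-loss problem has $f_1^*=F^*$ and has a trap of width $r$ and value at least $\mu F^*$.*

**Proof.** Both parts use a general-position step. Suppose that finitely many pairs $(a_i,b_i)$ satisfy $a_i^TWb_i=1$. Then an arbitrarily small perturbation preserves these equations and makes any $DN$ of the matrices $W,a_1b_1^T,a_2b_2^T,\dots$ linearly independent.

To see this, perturb one pair at a time. At each step $a_ib_i^T$ must avoid finitely many proper subspaces. This excludes a nowhere dense set of pairs, because a nonzero bilinear form cannot vanish on an open set. Rescaling $a_i$ then restores the equation.

In both parts the unit balls will be $\operatorname{conv}\{\pm a_i\}$ and $\operatorname{conv}\{\pm b_i\}$. Unit vectors can then be written as $u=\sum_i\alpha_ia_i$ and $v=\sum_j\beta_jb_j$ with $\|\alpha\|_1=\|\beta\|_1=1$. With $w_{ij}=a_i^TWb_j$,

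$$1-u^TWv=\sum_{i,j}\big(|\alpha_i\beta_j|-\alpha_i\beta_jw_{ij}\big).\tag{9}$$

*Part 1.* Let $W=\operatorname{diag}(1,1,0,\dots)$, and let $\pi$ be the map that sets the leading $2\times2$ block of a matrix to zero. Consider the pairs $a=(z,g)$, $b=(z,h)$, where $z\in\{e_1,e_2\}\subset\mathbb R^2$ and each of $g,h$ is zero or a signed coordinate vector. List each pair twice, so that there are at least $DN$ pairs.

The matrices $\pi(a_ib_i^T)$ sum to zero and span the range of $\pi$. Thus zero is an interior point of their convex hull within that range, and this survives small perturbations.

Rotate the vectors $z$ slightly so that no two are parallel, and then apply the general-position step. Now $w_{ii}=1$ and $|w_{ij}|<1$ for $i\ne j$. By (9), the contact atoms are exactly the $a_ib_i^T$.

Some strictly positive combination of these atoms lies in $\ker\pi$. It is an interior point of the cone that they generate, so this cone contains a relatively open subset of $\ker\pi$. No hyperplane spanned by $DN-1$ of the atoms contains $\ker\pi$, because $W\in\ker\pi$. Choose $X$ of rank two in the open subset and outside these finitely many hyperplanes. Proposition 2(1) gives the claim.

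*Part 2.* Let $T=3\mu$, $W=\operatorname{diag}(1,T,0,\dots)$ and $W_0=\operatorname{diag}(1,1,0,\dots)$. Let $a_0=e_2$ and $b_0=e_2$. For $1\le i\le DN$, choose distinct $\phi_i\in(0,1/T)$, and give both $a_i$ and $b_i$ the coordinates $(\cos\phi_i,\,T^{-1/2}\sin\phi_i,\,0,\dots)$. Then $w_{00}=T$, $w_{ii}=1$ for $i\ge1$, and for some $\eta>0$,

$$|w_{ij}|<1-\eta\quad(i\ne j),\qquad|a_i^TW_0b_j|<1\quad\big((i,j)\ne(0,0)\big).$$

Apply the general-position step to the pairs with $i\ge1$, preserving these strict inequalities.

Fix $i\ge1$ and let the unit vectors $(u,v)$ approach $(a_i,b_i)$. Then $u^TWb_i\to1$ and $a_i^TWv\to1$, which forces $\alpha_i,\beta_i\to1$. Only the $(0,0)$ term of (9) can be negative, so

$$1-u^TWv\ge\eta\big[\alpha_i(1-\beta_i)+\beta_i(1-\alpha_i)\big]-T(1-\alpha_i)(1-\beta_i).$$

Near $(a_i,b_i)$ this is positive unless $\alpha_i=\beta_i=1$. Proposition 2(2) therefore applies to $X=\delta\sum_{i=1}^ra_ib_i^T$ and $Y=X+W$, for any $\delta>0$. It gives a trap of value at least $T^2/2$.

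Finally, put $\hat X=(T-1+X_{22})\,a_0b_0^T$ and $\hat W=Y-\hat X=W_0+O(\delta)$. We have $a_0^T\hat Wb_0=1$, and for small $\delta$ all other $|a_i^T\hat Wb_j|$ are below $1$. Thus $\hat W\in\partial\Omega(\hat X)$, and the one-column factorization of $\hat X$ attains $F^*$. Since $F^*\to T$ as $\delta\to0$, the trap has value at least $\mu F^*$ for small $\delta$. ∎

### 4.4 Proof of Theorem 1

The upper bound in part 1 is in Theorem 2. For part 2 with $r\ge8D$, combine (6) with the second bound of Theorem 2 at $q=4D$. For $(1+\epsilon)D\le r<8D$, use the second bound with $q=r$, and note that $k\le N\le8DN/r$.

For the lower bounds, let $k_0=\min\{k,\lfloor\epsilon D/16\rfloor\}$. If $k_0\ge C_0L$, then $k_0\ge\epsilon k/32$, and we apply Theorem 3 with rank $k_0$. The middle term in (7) is at least $\sqrt k/L$. It can be dropped if $k\le D/L^2$ or $r\ge NL^2$. If instead $k_0<C_0L$, then $k\le CL/\epsilon$, and the lower bounds follow from $\kappa\ge1$ for small $c_\epsilon$.

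Part 3 follows from Theorem 4(1) and $\Omega=\Omega_{DN}$. ∎

## 5 Pruning Algorithm

The proof of Theorem 2 is constructive. To obtain the worst-case rate, one does not need the coordinates that define $d_v$. If we arrange that $\sum_ip_iv_iv_i^T=I$ on the span of the $v_i$, then every $v$ in this span equals $\sum_ip_i(v_i^Tv)v_i$. This gives $\|v\|_v\le\|v\|_2$, and the Cauchy–Schwarz inequality gives $\Lambda\le\sqrt{DN}$.

> **Algorithm 1 (Column Pruning)**
>
> **Input:** a factorization $X=\sum_ip_iu_iv_i^T$, normalized as in Theorem 2, and integers $q>D$, $m\ge1$.
>
> 1. Change coordinates so that $\sum_ip_iu_iu_i^T=I$ and $\sum_ip_iv_iv_i^T=I$.
> 2. Draw $m$ terms with probabilities proportional to $p_i\|u_i\|_2\|v_i\|_2$, and form the unbiased estimate $X'$.
> 3. Compute the weights $w_i$ by (T1).
> 4. Append the factorization (4) of $X-X'$, and undo the change of coordinates.

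The algorithm runs in polynomial time and never evaluates the dual norm of $\Omega$. It returns an exact factorization of width at most $q+m$, and the expected cost grows by a factor of at most $1+\beta\sqrt{DN/m}$. By Theorem 3, when $m\ge N$ and $q=4D\le 4N$, no method can improve this guarantee by more than logarithmic factors, even if it may use entirely new columns.

Pruning also controls the landscape. The idea of freeing columns in order to connect two points has been used for neural networks by Freeman and Bruna [15].

**Corollary 1.** *Let $r\ge8D$ and $\eta=3d_v\sqrt{D/r}$. From any $(U,V)$ of width $2r$ there is a continuous path along which the objective never exceeds $(1+\eta)f(U,V)$, and which ends at a value of at most $(1+\eta)F^*$.*

**Proof.** Theorem 2 gives $V'$ with at most $r$ nonzero columns, with $UV'^T=UV^T$, and with cost larger by a factor of at most $1+\eta$. Move from $V$ to $V'$ along a segment. The product is constant there and the cost is convex. Next, shrink the unused columns of $U$ to zero, which does not change $f$.

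Let $(U'',V'')$ be the remaining $r$ columns. Let $(\hat U,\hat V)$ be a width-$r$ factorization of a solution of (2) that satisfies (6). Follow the path

$$\big([\sqrt{1-t}\,U'',\ \sqrt t\,\hat U],\ [\sqrt{1-t}\,V'',\ \sqrt t\,\hat V]\big),\qquad0\le t\le1.$$

Both the product and the cost are affine in $t$, so $f$ is convex along this path. ∎

Suppose now that $\|\cdot\|_u$ is Euclidean and $\|\cdot\|_v$ is arbitrary, for instance a combination of $\ell_2$, $\ell_1$ and total variation. Exchanging the factors shows that $O(N/\eta^2)$ columns suffice for any $\eta\in(0,1]$, whatever the loss and the value of $D$.

## 6 Applications to Sparse Factorization

The norms in Section 4 were built for the purpose. We now turn to two penalties from [1]:

$$\theta_\gamma(u,v)=(\|u\|_2+\gamma\|u\|_1)(\|v\|_2+\gamma\|v\|_1),\qquad\theta'_\gamma(u,v)=\|u\|_2(\|v\|_2+\gamma\|v\|_1).$$

The first, with $\gamma=1$, is the sparse and low-rank model used there for calcium imaging. The second is proposed there for dictionary learning. At $\gamma=0$ both give the nuclear norm, for which the width need not exceed the rank.

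### 6.1 Exact Optimality

An arbitrarily small $\ell_1$ term changes the necessary width from linear to quadratic.

**Theorem 5.** *Let $n=4^m$ with $m\ge1$, and let $\gamma>0$.*

1. *For $\theta_\gamma$, some $n\times n$ matrix has no optimal factorization with fewer than $n(n+1)/2$ columns.*
2. *For $\theta_\gamma$ with $D=N=n+1$, every $1\le r\le n(n+1)/2$ and every $\mu>1$, some squared-loss problem has a trap of width $r$ and value at least $\mu f_1^*$.*
3. *For $\theta'_\gamma$ with $\gamma\le n^{-1/4}/4$, some $n\times2n$ matrix has no optimal factorization with fewer than $n(n+1)/2>DN/4$ columns.*

**Proof.** *Part 1.* Index coordinates by $\mathbb F_2^{2m}$ and let $H_{xy}=(-1)^{x\cdot y}$. We have

$$u^THv\le\sqrt n\,\|u\|_2\|v\|_2,\qquad u^THv\le\|u\|_1\|v\|_1.\tag{10}$$

With $h=(n^{-1/4}+\gamma)^2$, the Cauchy–Schwarz inequality gives

$$\theta_\gamma(u,v)\ge\Big(\sqrt{\|u\|_2\|v\|_2}+\gamma\sqrt{\|u\|_1\|v\|_1}\Big)^2\ge h\,u^THv.$$

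A contact pair for $W=hH$ has equality in both parts of (10). Scale it so that $\|u\|_2=\|v\|_2=1$. The first equality gives $Hv=\sqrt n\,u$. The second gives $|(Hv)_x|=\|v\|_1$ on the support of $u$. So the nonzero entries of $u$ have equal magnitude, and there are finitely many contact atoms. Each is a multiple of $uu^TH$.

The extremal vectors of the Donoho–Stark uncertainty principle [16] supply many contact pairs. For a subspace $S$ of dimension $m$ and any $x_0,\xi$, let

$$u_x=n^{-1/4}(-1)^{\xi\cdot x}\,\mathbf 1[x\in x_0+S],\qquad v=Hu/\sqrt n.\tag{11}$$

Then $v$ has entries $\pm n^{-1/4}$ on $\xi+S^\perp$ and vanishes elsewhere. Hence $\theta_\gamma(u,v)=(1+\gamma n^{1/4})^2=h\,u^THv$.

We claim that the matrices $uu^T$ from (11) span all symmetric matrices. For $d\in S$, averaging $(-1)^{\xi\cdot d}uu^T$ over $\xi$ gives a nonzero multiple of

$$P_{x_0,S}=\sum_{x\in x_0+S}e_xe_{x+d}^T.$$

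Summing over cosets shows that $P=\sum_xe_xe_{x+d}^T$ is in the span. Now average $P_{x_0,S}$ over all $m$-dimensional $S$ that contain $d$. The term $e_xe_{x+d}^T$ receives weight $1$ if $x\in\{x_0,x_0+d\}$. By symmetry it receives a common weight $p<1$ otherwise. Subtracting $pP$ leaves a nonzero multiple of $e_{x_0}e_{x_0+d}^T+e_{x_0+d}e_{x_0}^T$, which proves the claim.

The finitely many contact atoms therefore span a space of dimension $n(n+1)/2$. A generic point of their cone is not in the span of fewer of them. Proposition 2(1) gives part 1.

*Part 2.* Let $W=\operatorname{diag}(hH,T)$. For $u=(u',\alpha)$ and $v=(v',\beta)$,

$$\theta_\gamma(u,v)-u^TWv\ge\big[\theta_\gamma(u',v')-h\,u'^THv'\big]+\gamma|\alpha|\,\|v'\|_v+\gamma|\beta|\,\|u'\|_u-T|\alpha\beta|.$$

Thus each contact atom from part 1, padded with zeros, is a strict local maximizer of $\langle W,\cdot\rangle$ among atoms. Take $r$ linearly independent ones, with all $c_i=1$. Proposition 2(2) gives a trap of value at least $T^2/2$. Fitting only the last diagonal entry gives $f_1^*\le(1+\gamma)^2T+O(1)$. Let $T\to\infty$.

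*Part 3.* Let $W_1=[\,I,\ H/\sqrt n\,]$ and $t_0=\sqrt2\,n^{1/4}$. For a Euclidean unit vector $v=(a,b)$, put $t=\|v\|_1/t_0$. By (10),

$$\|W_1v\|_2=\sqrt{1+2a^THb/\sqrt n}\le\sqrt{1+\min\{1,t^2\}}\le\sqrt2\,\frac{1+\gamma t_0t}{1+\gamma t_0}.$$

The last inequality is strict at $t=0$, since $\gamma t_0<\sqrt2-1$, and it is an equality at $t=1$. Its left side is convex on $[0,1]$ and constant afterwards, so it is strict for all $t\ne1$.

Hence $W=(1+\gamma t_0)W_1/\sqrt2$ satisfies the hypothesis of Proposition 2(1). A contact requires $\|a\|_2=\|b\|_2$, equality in (10) for $(a,b)$, and $u\parallel W_1v=2a$. Every pair (11) gives a contact. So the contact atoms are finitely many multiples of matrices $aa^TW_1$, and they span a space of dimension $n(n+1)/2$. We conclude as in part 1. ∎

### 6.2 Approximate Optimality

For fixed $\gamma$, a constant loss persists at every width $n^{\alpha}$ with $\alpha<2$.

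**Theorem 6.** *Fix $\gamma,\delta>0$, an integer $t\ge1$, and $1\le\alpha<2-\frac1{t+1}$. For all large $n$ there is an $n\times n$ matrix $X$ such that, for $\theta_\gamma$ and $r=\lfloor n^\alpha\rfloor$,*

$$\Omega_r(X)\ge\Big(1+\frac1{\gamma\sqrt t}-\delta\Big)\Omega(X).$$

*Conversely, every $n\times n$ matrix satisfies $\Omega_n(X)\le(1+1/\gamma)\,\Omega(X)$.*

**Proof.** See Appendix A.3. ∎

For $1\le\alpha<3/2$ the two bounds agree, and the worst-case ratio tends to exactly $1+1/\gamma$. The upper bound is achieved by the trivial choice $U=I$. With $\gamma=1$, even $n^{1.49}$ columns can therefore lose the same factor of two as not factorizing at all.

## 7 Conclusions

We have determined, up to logarithmic factors, how the optimum of a structured factorization depends in the worst case on its width and on the rank of the solution. The thresholds of Haeffele and Vidal are exact, and low rank does not lower them. A linear width is nearly optimal when one of the norms is close to Euclidean.

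Some points remain open. We have not closed the logarithmic gaps or described the transition inside the window $(1\pm\epsilon)D$. Our upper bounds do not cover non-negativity constraints on both factors, and our lower bounds do not treat total variation. Finally, the lower bounds concern worst-case data. They show that an explanation of the practical success of narrow factorizations must use more about the problem than the rank of its solution.

## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 1

*Step 1: a small-ball estimate.* We show that there is $c_0>0$ such that, for each fixed $R'$ with $\sigma=\sigma_j(R')>0$,

$$\mathbb P\Big(\|G_uR'G_v^T\|_F\le c_0\,\sigma\sqrt{jDN}\Big)\le e^{-c_0D\min\{j,N\}}.\tag{12}$$

By rotation invariance, $G_uR'G_v^T$ is distributed as $\sum_l\sigma_l(R')g_lh_l^T$, with independent standard Gaussian vectors $g_l,h_l$. Let $\xi$ be its squared Frobenius norm. Let $\Gamma$ be an independent $(D-k)\times(N-k)$ standard Gaussian matrix. For $t>0$, use the identity $e^{-t\|A\|_F^2/2}=\mathbb E_\Gamma e^{\mathrm i\sqrt t\langle\Gamma,A\rangle}$ and integrate over the $g_l,h_l$. With $\tau=t\sigma^2$, this gives

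$$\mathbb Ee^{-t\xi/2}=\mathbb E\prod_l\det\big(I+t\sigma_l(R')^2\,\Gamma\Gamma^T\big)^{-1/2}\le\mathbb E\det(I+\tau\Gamma\Gamma^T)^{-j/2}.$$

Let $d_i$ be the distance of row $i$ of $\Gamma$ from the span of the earlier rows. Gram–Schmidt applied to the rows of $[\,I,\sqrt\tau\,\Gamma\,]$ shows that the last determinant is at least $\prod_i(1+\tau d_i^2)$.

The $d_i^2$ are independent $\chi^2$ variables with $N-k-i+1$ degrees of freedom. At least $D/4$ of them have $\nu=\lceil N/4\rceil$ or more degrees of freedom. Put $p=\min\{j,\nu\}$ and $q=\max\{j,\nu\}$, and choose $t$ so that $\tau=2500/q$. With independent $\chi^2$ variables, (T3) gives

$$\mathbb E(1+\tau\chi_\nu^2)^{-j/2}=\mathbb Ee^{-\tau\chi_\nu^2\chi_j^2/2}=\mathbb E(1+\tau\chi_q^2)^{-p/2}\le\mathbb P\big(\chi_q^2\le\tfrac q{100}\big)+26^{-p/2}\le2\cdot5^{-p}\le2^{-p}.$$

Hence $\mathbb Ee^{-t\xi/2}\le2^{-pD/4}$. Since $jN/q\le4p$, Markov's inequality bounds the probability in (12) by $e^{5000c_0^2pD}\,2^{-pD/4}$. As $p\ge\min\{j,N\}/4$, this proves (12) for small $c_0$.

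*Step 2: a union bound.* Let $s_j=\lfloor c_0D\min\{j,N\}/(18L)\rfloor$, which is at least $1$ for large $C_0$. Let $\mathcal N_j$ be the set of averages of $s_j$ matrices of the form $\pm e_ae_b^T\in\mathbb R^{M\times M}$. Then $|\mathcal N_j|\le(2M^2)^{s_j}\le e^{9Ls_j}$. By (12), outside an event of probability $Me^{-c_0D/2}\le0.1$,

$$\|G_uR'G_v^T\|_F\ge c_0\,\sigma_j(R')\sqrt{jDN}\qquad\text{for all }j\le M\text{ and }R'\in\mathcal N_j.\tag{13}$$

*Step 3: sampling.* Let $G_uRG_v^T=0$ and $\|R\|_1=1$. Draw $\operatorname{sign}(R_{ab})e_ae_b^T$ with probability $|R_{ab}|$. This matrix has mean $R$. On $\mathcal E$, its image under $A\mapsto G_uAG_v^T$ has mean zero and squared norm at most $4DN$. By (T2), some $R'\in\mathcal N_j$ satisfies

$$\|R-R'\|_F^2+\frac{\|G_uR'G_v^T\|_F^2}{DN}\le\frac5{s_j}.$$

Weyl's inequality and (13) give

$$\sigma_{2j}(R)\le\sigma_{2j-1}(R)\le\sigma_j(R')+\frac{\|R-R'\|_F}{\sqrt j}\le\frac C{\sqrt{j\,s_j}}.$$

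This proves the lemma. ∎

### A.2 Proof of Lemma 2

For a subspace $\mathcal S\subset\mathbb R^D$ define

$$\varphi(\mathcal S)=\min\big\{\|P_{\mathcal S^\perp}J_uO\|_F:\ O\in\mathbb R^{k\times k'},\ O^TO=I\big\}.$$

*Step 1: one random subspace.* Let $\mathcal S$ be uniformly distributed, of a fixed dimension at most $r$. Put $n'=D-\dim\mathcal S\ge\epsilon D$. The singular values of $P_{\mathcal S^\perp}J_u$ are distributed as those of the leading $n'\times k$ block of a uniform $Q\in SO(D)$. In this representation $\varphi$ is a 1-Lipschitz function of $Q$.

The block is distributed as $\Gamma_1(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is a $D\times k$ standard Gaussian matrix and $\Gamma_1$ consists of its first $n'$ rows. Apply (T3) with $t=\sqrt{\epsilon D}/4\ge\sqrt k$. With probability above $1/2$, we have $\sigma_{\min}(\Gamma_1)\ge\sqrt{\epsilon D}/2$ and $\sigma_1(\Gamma)\le3\sqrt D/2$. So the median of $\varphi$ is at least $\sqrt{\epsilon k'}/3$, and concentration on $SO(D)$ gives

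$$\mathbb P\big(\varphi(\mathcal S)<\sqrt{\epsilon k'}/6\big)\le2e^{-c_1\epsilon Dk}.$$

*Step 2: a union bound.* Let $s=\lfloor c_1\epsilon Dk/(12L)\rfloor\ge1$. Let $\mathcal N$ be the set of sums of $s$ matrices $\pm e_ie_j^T\in\mathbb R^{M\times r}$, so that $|\mathcal N|\le(2Mr)^s\le e^{6Ls}$. For fixed $A'$, the range of $\Phi A'$ is a uniformly distributed subspace of dimension $\operatorname{rank}A'\le r$. Hence, outside an event of probability $0.05$,

$$\varphi(\operatorname{range}\Phi A')^2\ge\epsilon k'/36\qquad\text{for all }A'\in\mathcal N.\tag{14}$$

*Step 3: sampling.* Let $U$ and $\Xi$ be as in the lemma, so that $U\Xi=J_uO$ with $O^TO=I$. Put $K=\sum_j\|U_j\|_u^2$, and write $U=\Phi A$ with $\|A_j\|_1=\|U_j\|_u$. Let $\xi_j^T$ be the rows of $\Xi$. Then

$$\Lambda=\sum_j\|A_j\|_1\|\xi_j\|_2\le\sqrt{Kk'}.$$

Draw $(i,j)$ with probability $|A_{ij}|\,\|\xi_j\|_2/\Lambda$, and form $\Lambda\operatorname{sign}(A_{ij})\,\Phi_i\xi_j^T/\|\xi_j\|_2$. This matrix has mean $J_uO$, and on $\mathcal E$ its squared norm is at most $2D\Lambda^2$.

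The average of $s$ draws has all its columns in the range of $\Phi A'$, where $A'\in\mathcal N$ is the sum of the corresponding matrices $\operatorname{sign}(A_{ij})e_ie_j^T$. By (T2), some $A'\in\mathcal N$ satisfies

$$\varphi(\operatorname{range}\Phi A')^2\le2DKk'/s.$$

Comparison with (14) gives $K\ge\epsilon s/(72D)\ge c\epsilon^2k/L$.

The proof for $V$ is the same, with $\Psi$ and $N$ in place of $\Phi$ and $D$. ∎

### A.3 Proof of Theorem 6

For the upper bound, let $X=UV^T$ be optimal. The factorization $X=\sum_xe_x(X^Te_x)^T$ has cost

$$(1+\gamma)\sum_x\|X^Te_x\|_v\le(1+\gamma)\sum_j\|U_j\|_1\|V_j\|_v\le(1+1/\gamma)\,\Omega(X).$$

*Step 1: construction.* Choose $\alpha<\alpha'<2-\frac1{t+1}$ and a large constant integer $w$. Let $M=\lfloor n^{\alpha'}\rfloor$ and $X=\sum_{i\le M}a_ib_i^T$. Each $a_i$ and each $b_i$ is an independent sum of $w$ uniformly drawn coordinate vectors. We call the terms $a_ib_i^T$ *blocks*. Constants below may depend on $\gamma,t,\alpha',w$, but not on $n$.

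We have $\|X\|_1=Mw^2$. With probability $1-o(1)$, only $o(M)$ blocks have a repeated row draw or a repeated column draw. In that case

$$\Omega(X)\le(1+o(1))\,Mw^2(\gamma+w^{-1/2})^2.\tag{15}$$

We claim that for some constant $L_0$, with probability $1-o(1)$:

- (a) every entry of $X$ is at most $L_0$;
- (b) the supports of any $t+1$ distinct rows have at most $L_0$ common elements, and likewise for columns.

We use the bound $\mathbb P(\mathrm{Bin}(m,p)\ge l)\le(mp)^l$. The number of blocks that cover a given entry is binomial with mean $O(M/n^2)$, which is a negative power of $n$. A union bound gives (a).

For (b), fix a set $\mathcal T$ of $t+1$ rows and a large constant $l$. The number of blocks with two or more row draws in $\mathcal T$ also has mean $O(M/n^2)$. Except with probability $O(n^{-t-2})$, there are at most $l$ such blocks. By Chernoff's bound we may also assume that only $O(M/n)$ blocks meet $\mathcal T$ at all.

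Condition on the row draws. Consider a column in the common support that lies outside those at most $l$ blocks. It receives at least $t+1$ of the $O(M/n)$ column draws of the blocks that meet $\mathcal T$. The probability that there are $l$ such columns is at most

$$n^l\,\big(O(lM/n^2)\big)^{(t+1)l}.$$

Since $(t+1)(2-\alpha')>1$, this is $O(n^{-t-2})$ for large $l$. A union bound over $\mathcal T$, and symmetry between rows and columns, give (b).

Fix an $X$ that satisfies (15), (a) and (b). Let $B$ be the indicator matrix of its support.

*Step 2: exceptional rows and columns.* This step is a weighted form of the counting argument of Kővári, Sós and Turán [17]. Let $\|u\|_1=1$ and $m_y=\sum_xB_{xy}|u_x|$. Draw $t+1$ rows independently from the distribution $|u|$. Any $t$ rows have total mass at most $\sqrt t\,\|u\|_2$. So the drawn rows are distinct and all lie in the support of column $y$ with probability at least $(m_y-\sqrt t\,\|u\|_2)_+^{t+1}$. By (b), these probabilities sum to at most $L_0$.

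For a fixed $\eta>0$, the set

$$\mathcal J(u)=\{y:\ m_y>\sqrt t\,\|u\|_2+\eta\}$$

therefore has at most $L_0/\eta^{t+1}$ elements. Define the set of rows $\mathcal I(v)$ symmetrically.

*Step 3: a test matrix.* Let $X=\sum_{j\le r}c_ju_jv_j^T$ with $c_j\ge0$ and $\|u_j\|_1=\|v_j\|_1=1$. Obtain $W$ from $B$ by setting to zero all entries in $\bigcup_j\mathcal I(v_j)\times\mathcal J(u_j)$. This removes $O(r)=o(M)$ entries. By (a),

$$\langle W,X\rangle\ge(1-o(1))\,Mw^2.$$

Fix a pair $(u,v)=(u_j,v_j)$ and put $z=u^TWv$. Every nonzero entry of $W$ lies in a column outside $\mathcal J(u)$ or in a row outside $\mathcal I(v)$. Hence

$$z\le\min\big\{1,\ \sqrt t\,(\|u\|_2+\|v\|_2)+2\eta\big\}.$$

Since $\theta_\gamma(u,v)\ge\gamma^2+\gamma(\|u\|_2+\|v\|_2)$, it follows that

$$\gamma(\gamma+t^{-1/2})\,z\le\theta_\gamma(u,v)+2\gamma\eta\le(1+2\eta/\gamma)\,\theta_\gamma(u,v).$$

Multiply by $c_j$, sum over $j$, and compare with (15). This gives

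$$\frac{\Omega_r(X)}{\Omega(X)}\ge(1-o(1))\,\frac{\gamma(\gamma+t^{-1/2})}{(1+2\eta/\gamma)(\gamma+w^{-1/2})^2}.$$

Choosing $w$ large and $\eta$ small completes the proof. ∎
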